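# The Exact Width of Hamiltonian Deep Neural Networks for Universal Approximation with Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Deep Neural Networks (HDNNs) are guaranteed to have non-vanishing gradients when all layers share one skew-symmetric matrix $J$. This paper determines how wide such a network must be to approximate every map $\mathbb R^n\to\mathbb R^n$ together with its derivatives. The state is $(p,q)\in\mathbb R^m\times\mathbb R^m$, the zero-padded input is placed in $p$, and the output is read from $q$. For $n\ge4$, we prove that the approximation is possible if and only if $m\ge n+2\lfloor n/4\rfloor$. The required width is therefore about $3n$, against $2n$ when $J$ may change from layer to layer. Below the threshold, one polynomial target defeats networks of every depth: at some input, a directional derivative of the network vanishes or points exactly opposite to that of the target.

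## I. INTRODUCTION

Deep Neural Networks (DNNs) are often differentiated after they have been trained. A learned model is linearized to design a controller, and a learned surrogate supplies gradients to an optimizer. In such tasks the Jacobian must be accurate as well as the output, and it may even enter the training loss [1].

The Universal Approximation Property (UAP) of shallow networks extends to derivatives [2, Theorem 4.1]. For deep networks of bounded width, the UAP holds only above a minimal width [3]. Hwang related this width to the problem of lifting a map to an embedding, for uniform approximation [4] and for approximation with first derivatives [5]. Chu and Weinkove [6] derived further lower bounds from immersions of projective spaces. These works concern multilayer perceptrons.

HDNNs [7] are obtained by discretizing a Hamiltonian system $\dot x=J\nabla H(x,t)$. With the Semi-Implicit Euler (SIE) method and *the same $J$ in all layers*, their sensitivity matrices are symplectic, and so have norm at least one at any depth. Compositions of simple symplectic layers are known to approximate symplectic maps [8]–[10] and symplectic embeddings [11]. General learning tasks, however, have no symplectic structure.

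Zakwan, d'Angelo and Ferrari-Trecate [12] showed that an HDNN of width $2n$, started at $(p_0,q_0)=(\xi,0)$, approximates any continuous map through the restricted flow $\xi\mapsto q_N$. Their construction uses the matrices $J_j$ as the outer weights of a shallow network, so $J_j$ varies with the layer. It extends at once to derivatives (Remark 1), but it falls outside the hypothesis of [7]. This raises a question: *if $J$ is shared, can the restricted flow learn the derivatives of an arbitrary target, and at what width?*

### A. Contributions

First, we find the minimal width for every input dimension $n\neq2$. For $n\ge4$ it equals $2n+4\lfloor n/4\rfloor$, whatever the order $k\ge1$ of the derivatives and whatever the admissible activation. In particular, width $2n$ is insufficient for every $n\ge3$. Second, we give the exact width when the output dimension exceeds the input dimension, and a lower bound in the opposite case. Third, we quantify the failure below the threshold. The case $n=2$ at width $4$ is left undecided.

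*Organization:* Section II introduces the model and the problem. Section III states the results, Section IV gives an explicit example, and Section V concludes. All proofs are in the Appendix.

### B. Notation

We write $Df$ for the Jacobian of $f$, and $B_R$ for the closed ball of radius $R$ about the origin. The norm $\|f\|_{C^k(\Omega)}$ is the supremum over $\Omega$ of the derivatives of order at most $k$. Convergence in $C^k_{\rm loc}$ means convergence in this norm on every compact set. The cofactor matrix of $F$ is $\operatorname{cof}F$, so that $F^\top\operatorname{cof}F=(\det F)I$. The symbol $\simeq$ denotes homotopy.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. HDNNs with a shared structure matrix

Let $m\ge n$. With $J=\begin{bmatrix}0&-X^\top\\X&0\end{bmatrix}$ and block-diagonal weights, the SIE layers of [7], [12] are

$$
\begin{aligned}
p_{j+1}&=p_j-hX^\top\big(V_j^\top\sigma(V_jq_j+c_j)+\zeta_j\big),\\
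q_{j+1}&=q_j+hX\big(W_j^\top\sigma(W_jp_{j+1}+b_j)+\eta_j\big),
\end{aligned}\tag{1}
$$

for $j=0,\dots,N-1$. The matrices are $m\times m$, the vectors lie in $\mathbb R^m$, and the width is $2m$. The matrix $X$ is trainable but independent of $j$. Since only $hX$ matters, the step size $h>0$ may be chosen in any way. As in the experiments of [12], the input $\xi\in\mathbb R^n$ is zero-padded and the output is affine in $q_N$:

$$
(p_0,q_0)=\iota(\xi):=\big((\xi,0_{m-n}),0_m\big),\qquad \varphi(\xi)=W_oq_N+b_o\in\mathbb R^r.\tag{2}
$$

Throughout, $k\ge1$ is an integer, and $\sigma\in C^k(\mathbb R)$ is Lipschitz and non-polynomial. Examples are $\tanh$, the logistic function, softplus and the Gaussian.

### B. Universal approximation with derivatives

**Definition 1.** The HDNN (1)–(2) has the *$C^k$-UAP* if, for every $f\in C^k(\mathbb R^n;\mathbb R^r)$, every compact $\Omega\subset\mathbb R^n$ and every $\varepsilon>0$, some depth and weights give $\|f-\varphi\|_{C^k(\Omega)}\le\varepsilon$.

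**Definition 2.** A $C^1$ map $(P,Q)$ from a domain in $\mathbb R^n$ to $\mathbb R^m\times\mathbb R^m$ is *isotropic* if $DQ^\top DP$ is symmetric. Equivalently, it pulls back the symplectic form $\omega=\sum_i dp_i\wedge dq_i$ to zero.

### C. Problem formulation

*Problem 1: Given $n=r$ and $k\ge1$, find all $m\ge n$ for which (1)–(2) has the $C^k$-UAP.*

## III. MAIN RESULTS

**Theorem 1.** *Let $r=n$. For $n\notin\{2,3\}$, the HDNN (1)–(2) has the $C^k$-UAP if and only if*

$$
m\ \ge\ n+2\left\lfloor \frac n4\right\rfloor.\tag{3}
$$

*For $n=3$, it has the $C^k$-UAP if and only if $m\ge4$. For $n=2$, the condition $m\ge3$ is sufficient. In all the positive statements, one can take $X$ to be a positive multiple of $I$, and $\varphi$ to be the first $n$ entries of $q_N$.*

The first values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
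| least $m$ | 1 | 2 or 3 | 4 | 6 | 7 | 8 | 9 | 12 | 13 |

**Remark 1 (The cost of sharing $J$).** If $X$ may depend on $j$, the proof of [12, Theorem 1] realizes, with $m=n$, every sum $\sum_jA_j\sigma(W_j\xi+b_j)$ with invertible $W_j$. These sums are dense in $C^k_{\rm loc}$, by [2, Theorem 4.1] and the density of invertible matrices. The term $2\lfloor n/4\rfloor$ is thus entirely due to the hypothesis under which [7] guarantees non-vanishing gradients.

**Remark 2 (Ingredients of the proof).** Problem 1 amounts to asking when every map is a limit of projections of isotropic embeddings. The lower bound adapts the classical Pontryagin-class obstruction to Lagrangian immersions. That obstruction is trivial on a ball, but it reappears when the projection is prescribed on a sphere inside the ball. The upper bound lifts a generic map $Q$ by means of functions $u$ with $du=P^\top dQ$. Such functions form the ramification module studied by Ishikawa [14]. For the lifting problem without the isotropy constraint, see [15]. Matching the two bounds requires a normal vector field on the singular set of $Q$, which we obtain by the method of Massey [16].

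The next result treats unequal input and output dimensions.

**Corollary 1.** *If $r>n$, the HDNN (1)–(2) has the $C^k$-UAP if and only if $m\ge\max\{r,\ n+2\lfloor n/4\rfloor\}$. If $r<n$, the condition $m\ge r+2\lfloor n/4\rfloor$ is necessary.*

### A. Behavior below the threshold

When (3) fails, the relative error in some directional derivative is at least $100\%$.

**Proposition 1.** *For every $n\ge4$, there are a polynomial map $f:\mathbb R^n\to\mathbb R^n$, a sphere $\mathbb S\subset B_1$ on which $Df$ is invertible, and $c>0$ with the following properties. Let $\varphi$ be any network (1)–(2) with $r=n$ and $m<n+2\lfloor n/4\rfloor$.*

*i) There are $\xi\in\mathbb S$, $v\ne0$ and $\lambda\ge0$ such that*

$$
D\varphi(\xi)v=-\lambda\,Df(\xi)v.\tag{4}
$$

*ii) If $\sigma\in C^2$ and $\sup_{B_2}\|\varphi-f\|\le\varepsilon\le c/4$, then $\sup_{B_2}\|D^2(\varphi-f)\|\ge c^2/(4\varepsilon)$.*

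**Remark 3 (Values and derivatives).** For $m>n$, every embedding of an $n$-ball in $\mathbb R^{2m}$ is a uniform limit of isotropic embeddings [13, Theorem 12.4.1]. Applying this to the graph of $f$ and using Lemma 1 below, one obtains uniform approximation with $m=n+1$. Hence, for $n<m<n+2\lfloor n/4\rfloor$, the values of $f$ can be fitted to any accuracy, but only with second derivatives that diverge.

**Remark 4 (Scope).** The lower bounds use only (2) and symplecticity. They also hold for implicit SIE layers with full weight matrices, provided that $X$ is invertible and the layers are $C^1$ diffeomorphisms. We make no claim for input or output layers that mix $p$ and $q$.

## IV. AN EXPLICIT EXAMPLE

The unpadded network already fails on a quadratic target. Let $m=n=4$ and

$$
f(\xi)=(\xi_1^2+\xi_2\xi_3,\ \ \xi_2^2+\xi_1\xi_4,\ \ \xi_3,\ \ \xi_4).
$$

Its Jacobian is

$$
Df=\begin{bmatrix}A(\xi)&*\\0&I_2\end{bmatrix},\qquad A(\xi)=\begin{bmatrix}2\xi_1&\xi_3\\\xi_4&2\xi_2\end{bmatrix}.
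$$

On the unit sphere $S^3$, the rank of $Df$ is at least $3$, and this remains true while the block $*$ is scaled to zero. Since $\xi\mapsto A(\xi)$ is a linear isomorphism, the integer $\deg(Df|_{S^3})$ defined in Lemma 4 equals $\pm1$.

Suppose that networks approximate $f$ in $C^1(B_1)$. Lemma 1 then gives an isotropic embedding $(P,Q)$ with $\deg(DQ|_{S^3})=\pm1$. By (5), the matrix $DQ+iDP$ is invertible on all of $B_1$, so its restriction to $S^3$ is null-homotopic. By (5) and Lemma 4 ii), the class of this restriction is $\deg(DQ|_{S^3})$. This is a contradiction.

## V. CONCLUSION AND FUTURE WORK

Sharing $J$ across the layers of an HDNN raises the width needed to learn derivatives from $2n$ to $2n+4\lfloor n/4\rfloor$, for $n\ge4$. The obstruction is topological, and no increase in depth removes it. The case $n=m=2$ and the exact threshold for $r<n$ remain open. Our construction also gives no bound on the depth.

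## APPENDIX

### A. Preliminary lemmas

For real matrices $F,G$ with $F^\top G$ symmetric, and $t\in\mathbb R$,

$$
(F+itG)^*(F+itG)=F^\top F+t^2G^\top G.\tag{5}
$$

In particular, $DQ+iDP$ is injective over $\mathbb C$ for every isotropic immersion $(P,Q)$.

The first lemma translates Problem 1 into geometry. Its Step 2 is the splitting argument of [8], [10]. Step 1 is needed because (1) has no outer weights. For increasing $\sigma$, for instance, every layer has a convex Hamiltonian.

**Lemma 1.** *i) Suppose that $X$ is invertible and $W_o$ has rank $r$. Then $\varphi$ consists of the first $r$ entries of $Q$, where $(P,Q)=\Phi\circ\iota$ for a $C^k$ symplectic diffeomorphism $\Phi$. In particular, $(P,Q)$ is an isotropic embedding. If $r\le m$, every network is a $C^k_{\rm loc}$ limit of such networks.*

*ii) Every smooth isotropic embedding $w:B_R\to\mathbb R^{2m}$ is a $C^k(B_R)$ limit of maps $\xi\mapsto(p_N,q_N)$, with $X$ a positive multiple of $I$.*

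*Proof.* i) In the variables $(p,\hat q)=(p,X^{-1}q)$, each line of (1) adds to one variable the gradient of a function of the other. Such maps are symplectic diffeomorphisms. Complete the rows of $W_oX$ to an invertible matrix $M$, and compose with the symplectic map $(p,\hat q)\mapsto(M^{-\top}p,\ M\hat q+(b_o,0))$. The last claim follows by perturbing $X$ and $W_o$.

ii) Let $\mathcal N_\kappa$ be the set of flows $(p_0,q_0)\mapsto(p_N,q_N)$ of any depth with $hX=\kappa I$. Fix a metric for $C^k_{\rm loc}$, and let $\mathcal G$ be the set of maps whose distance to $\mathcal N_\kappa$ tends to zero as $\kappa\to0^+$. The set $\mathcal G$ is closed, and is stable under composition.

*Step 1: polynomial shears.* Let $\mathcal S$ be the set of $s\in C^k(\mathbb R)$ for which both shears

$$
(p,q)\mapsto\big(p-t\,s(a^\top q)a,\ q\big),\qquad (p,q)\mapsto\big(p,\ q+t\,s(a^\top p)a\big)\tag{6}
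$$

belong to $\mathcal G$ for all $t\ge0$ and $a\in\mathbb R^m$. This is a closed convex cone. It contains the constants and is invariant under $s\mapsto\lambda s(\lambda\,\cdot)$ for $\lambda\in\mathbb R$. Repeating a layer with one nonzero weight row $\lfloor t/\kappa\rfloor$ times shows that $\sigma(\cdot+b)\in\mathcal S$.

By Riemann sums, $\mathcal S$ contains all translates of $s=\sigma*\rho$, for any nonnegative mollifier $\rho$. Choose $\rho$ so that $s$ is not affine. Since $\sigma$ is Lipschitz, each $s^{(l)}$ with $l\ge1$ is bounded, and $s$ is not a polynomial.

We show by induction that $\pm x^l\in\mathcal S$ for all $l$. Suppose this holds below degree $l$. Subtract from $s(b+\lambda x)$ its Taylor polynomial of degree $l-1$, divide by $\lambda^l$, and let $\lambda\to0^+$. This gives $s^{(l)}(b)x^l\in\mathcal S$ for all $b$, so at least one sign is available. The other is obtained as follows.

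- For $l=1$, take a unit vector $a$ and the available function $\pm x$. Let $A$ and $A'$ be the two shears (6), with parameters $t$ and $1/t$. On the plane spanned by $(a,0)$ and $(0,a)$, the product $AA'$ has trace and determinant $1$. It fixes the orthogonal complement. Thus $(AA')^6=I$, and both inverses belong to $\mathcal G$.
- For $l=2$, use the invariance with $\lambda=-1$.
- For $l\ge3$, the function $s^{(l)}$ takes both signs. Otherwise $s^{(l-2)}$ would be bounded and convex or concave, hence constant.

*Step 2: Hamiltonian flows.* The linear shears generate the symplectic group $Sp(2m)$, which acts transitively on nonzero linear forms. Hence $\mathcal G$ contains the Hamiltonian flow, for all real times, of every power of a linear form on $\mathbb R^{2m}$. These powers span the polynomials.

Given a smooth, compactly supported, time-dependent Hamiltonian, freeze it on short time intervals. On each interval, approximate it by a polynomial in $C^{k+2}$ on a large ball, and apply the Lie–Trotter product formula. It follows that its time-one map belongs to $\mathcal G$.

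*Step 3: embeddings.* The maps $w_t(\xi)=t\,w(0)+(w(t\xi)-w(0))/t$ form a smooth path of isotropic embeddings from $w_0=Dw(0)$ to $w_1=w$. The linear map $w_0$ is $\iota$ followed by an element of $Sp(2m)$.

Differentiating $w_t^*\omega=0$ shows that the 1-form $\omega(\dot w_t,Dw_t\,\cdot)$ is closed. It therefore equals $du_t$ for a smooth function $u_t$ on $B_R$. Using a tubular neighborhood, extend $u_t\circ w_t^{-1}$ to a compactly supported $H_t$ whose differential along $w_t(B_R)$ is $\omega(\dot w_t,\cdot)$. The flow of $H_t$ carries $w_0$ to $w_t$, and Step 2 concludes the proof. ∎

Now let $Q:\mathbb R^n\to\mathbb R^m$ be smooth, with $\operatorname{rank}DQ\ge n-1$ everywhere. Let $\Sigma$ be the set where the rank equals $n-1$. Over $\Sigma$, define the line bundle $L=\ker DQ$ and the bundle $C=(\operatorname{im}DQ)^\perp$.

**Lemma 2.** *Let $m>n$, and assume that:*

- *$Q$ has finite fibers;*
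- *$\Delta=\{(\xi,\xi'):\xi\ne\xi',\ Q(\xi)=Q(\xi')\}$ is empty or a submanifold of dimension $2n-m$;*
- *$\operatorname{Hom}(L,C)$ has a continuous nowhere-zero section $s$.*

*Then, for every $R$, there is a smooth $P$ such that $(P,Q)$ is an isotropic embedding of $B_R$.*

*Proof.* Call a pair $(u,P)$, with $u$ scalar, *admissible* if $du=P^\top dQ$. Admissible pairs form a vector space, and each of them makes $(P,Q)$ isotropic.

*Step 1: localization.* Any point $\xi$ has arbitrarily small ball neighborhoods $U$ with $Q(\xi)\notin Q(\partial U)$. Choose a smooth $\rho\ge0$ on $\mathbb R^m$ that equals $1$ near $Q(\xi)$ and $0$ near $Q(\partial U)$. If $(u,P)$ is admissible on $U$, then

$$
(\hat u,\hat P)=\big(\rho(Q)u,\ \ \rho(Q)P+u\nabla\rho(Q)\big),\tag{7}
$$

extended by zero outside $U$, is smooth and admissible on $\mathbb R^n$. It agrees with $(u,P)$ near $\xi$. For $v\in L$ we have $DQ\,v=0$ and $du(v)=0$, so that $D\hat P\,v=\rho(Q)DP\,v$.

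*Step 2: an immersion.* Let $\xi\in\Sigma$. After permuting the entries of $Q$, there are local coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$, with $t(\xi)=0$, in which $Q=(y,\psi(y,t))$. For a constant $c\in\mathbb R^{m-n+1}$, the pair

$$
u=t\,c^\top\psi-\int_0^tc^\top\psi\,dt',\qquad P=\Big(-\int_0^t(D_y\psi)^\top c\,dt',\ \ tc\Big)
$$

is admissible. At $\xi$, the line $L$ is spanned by $\partial_t$, and $\partial_tP=(-(D_y\psi)^\top c,\ c)$ ranges over all of $C$ as $c$ varies. Choose $c$ so that $DP|_L=s$ at $\xi$. Then $\langle DP\,v,s(v)\rangle>0$ for all nonzero $v\in L$ at nearby points of $\Sigma$.

Localize by (7), and add finitely many of the resulting pairs. By compactness, we obtain an admissible $(u_0,P_0)$ that satisfies this strict inequality on all of $\Sigma\cap B_R$. Thus $(P_0,Q)$ is an immersion on $B_R$.

*Step 3: an embedding.* There is $\delta>0$ such that every map sufficiently close to $(P_0,Q)$ in $C^1(B_R)$ is an immersion and separates distinct points at distance less than $\delta$.

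Apply (7) to the admissible pairs $(Q_l,e_l)$, $l=1,\dots,m$, on balls of diameter less than $\delta$. We obtain finitely many such balls $U_a$, open sets $O_a\subset U_a$ covering $B_R$, and maps $P_{a,l}$ equal to $e_l$ on $O_a$ and to zero outside $U_a$. Set $P_\lambda=P_0+\sum\lambda_{a,l}P_{a,l}$.

Let $\Delta'$ be the open subset of $\Delta$ on which $\xi\in O_a$ and $\xi'\notin\overline{U_a}$ for some $a$. It contains all pairs of $\Delta$ in $B_R\times B_R$ at distance at least $\delta$. On $\Delta'$, the difference $P_\lambda(\xi)-P_\lambda(\xi')\in\mathbb R^m$ has surjective derivative in $\lambda$. Since $2n-m<m$, parametric transversality shows that it has no zero on $\Delta'$ for almost every $\lambda$. Any sufficiently small such $\lambda$ gives an embedding. ∎

**Lemma 3.** *Let $d\ge2$ be even and $n\le2d+3$. Let $\Sigma\subset\mathbb R^n$ be a submanifold of codimension $d+1$ that is closed as a subset. If its normal bundle $\nu$ is stably isomorphic to $L^{\oplus d}$ for a real line bundle $L$, then $\nu$ has a nowhere-zero section.*

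*Proof.* We may assume that $\Sigma$ is connected. With $x=w_1(L)$, the total Stiefel–Whitney class of $\nu$ is $(1+x)^d$. Hence $\nu$ and $\Sigma$ are orientable.

The first obstruction to a section is the Euler class, which vanishes for the oriented normal bundle of a submanifold closed in $\mathbb R^n$ [17, §11]. As $\dim\Sigma\le d+2$, the only other obstruction lies in $H^{d+2}(\Sigma;\pi_{d+1}(S^d))$. This group is zero unless $\Sigma$ is compact of dimension $d+2$, which we now assume.

Let $d=2$. Oriented rank-three bundles over a closed connected oriented 4-manifold are classified by $w_2$ and $p_1$ [18]. Therefore $\nu\cong\mathbb R\oplus L\oplus L$, which has a nowhere-zero section.

Let $d\ge4$. View the sphere bundle $\pi:E\to\Sigma$ as the boundary of $Y$, the complement in $S^n$ of an open tubular neighborhood of $\Sigma$. Linking number with $\Sigma$ defines a class $a\in H^d(Y;\mathbb Z)$ that restricts to a generator on each fiber of $E$. Consider

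$$
(\pi,a):E\to\Sigma\times K(\mathbb Z,d).
$$

Its homotopy fiber is that of $S^d\to K(\mathbb Z,d)$, which is $d$-connected and has $\pi_{d+1}=\mathbb Z_2$. Use mod 2 coefficients from now on, and let $\tau$ be the fundamental class of $K(\mathbb Z,d)$. The first Postnikov invariant of $S^d$ is $Sq^2\tau$, and $H^{d+1}(K(\mathbb Z,d))=0$. The first obstruction to lifting through $(\pi,a)$ thus has the form

$$
Sq^2\tau+\alpha\tau+\beta,\qquad \alpha\in H^2(\Sigma),\quad\beta\in H^{d+2}(\Sigma).
$$

If $\beta=0$, the inclusion of $\Sigma\times\{\mathrm{pt}\}$ lifts up to homotopy, and $E$ has a section. It remains to compute $\beta$.

The obstruction pulls back to zero on $E$, so $Sq^2a=\alpha a+\beta$ there. Let $\pi_!$ be the Gysin map, that is, the coboundary followed by the inverse Thom isomorphism. It is $H^*(\Sigma)$-linear, with $\pi_!1=0$, $\pi_!a=1$ and $\pi_!Sq^la=w_l(\nu)$. Applying it to the relation gives $\alpha=w_2(\nu)$. Multiplying the relation by $a$ and using $a^2=Sq^da$ gives

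$$
\pi_!(a\,Sq^2a)=w_2(\nu)w_d(\nu)+\beta.
$$

The top-degree class $a\,Sq^2a$ extends over $Y$, so it vanishes on the connected boundary $E=\partial Y$. Hence $\beta=\binom d2x^{d+2}$. Finally, $x^{d+2}=Sq^1(x^{d+1})=0$ by Wu's formula, because $\Sigma$ is orientable. ∎

The last lemma is needed only for $n=3$ and for Section IV. Let $\mathcal M_n$ be the open set of real $n\times n$ matrices of rank at least $n-1$, where $n\ge2$.

**Lemma 4.** *Let $F:S^3\to\mathcal M_n$ be continuous.*

*i) Let $\mu:S^3\to\mathbb R$ be continuous and nonzero wherever $\det F=0$. Then $Z_\mu=F+i\mu\operatorname{cof}F$ is invertible, and its class in $\pi_3(GL_n(\mathbb C))=\mathbb Z$ is independent of $\mu$. This class, denoted by $\deg F$, is a homotopy invariant of $F$.*

*ii) Let $G:S^3\to\mathbb R^{n\times n}$ be continuous. Suppose that, wherever $\det F=0$, the matrix $F^\top G$ is symmetric and $\ker F\cap\ker G=0$. Then, for some $\mu$ as in i), every $G_t=(1-t)G+t\mu\operatorname{cof}F$ with $t\in[0,1]$ satisfies $\ker F\cap\ker G_t=0$.*

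*iii) The map $A\mapsto A\oplus I_{n-2}$, on the unit sphere of $\mathbb R^{2\times2}$, has degree $\pm1$.*

*Proof.* Where $\det F=0$, we can write $\operatorname{cof}F=yv^\top$, with $v$ a unit vector spanning $\ker F$ and $y$ spanning $\ker F^\top$.

i) Invertibility follows from (5). The group $\pi_3(GL_n(\mathbb C))$ is generated by $SU(2)=S^3$, on which transposition is a reflection. Transposition therefore acts as $-1$, and any map into the symmetric invertible matrices has class zero. The matrix

$$
Z_1^\top Z_\mu=F^\top F+i(1+\mu)(\det F)I-\mu(\operatorname{cof}F)^\top\operatorname{cof}F
$$

is symmetric. Since classes add under pointwise products, $[Z_\mu]=[Z_1]$. The class $[Z_1]$ is clearly a homotopy invariant.

ii) At a singular point, $F^\top Gv=G^\top Fv=0$, so $Gv=cy$ with $c\ne0$. Take $\mu=\operatorname{tr}(G^\top\operatorname{cof}F)$, which equals $c\|y\|^2$ there. Then $\mu(\operatorname{cof}F)v$ is a positive multiple of $Gv$.

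iii) Here $Z_1=(A+i\operatorname{cof}A)\oplus(1+i\det A)I_{n-2}$, and the second block is null-homotopic. For $A=\begin{bmatrix}a+c&e-b\\e+b&a-c\end{bmatrix}$,

$$
A+i\operatorname{cof}A=(1+i)\begin{bmatrix}a-ic&-b-ie\\b-ie&a+ic\end{bmatrix}.
$$

Up to a constant factor, this maps the sphere diffeomorphically onto $SU(2)$. ∎

### B. Proof of Theorem 1

Write $\ell=\lfloor n/4\rfloor$ and $d=m-n$.

**Sufficiency.** By density, we may assume that $f$ is a polynomial and that $\Omega=B_R$. If $m=n=1$, apply Lemma 1 ii) to the curve $(\xi,f(\xi))$. In all the other cases, $d\ge\max\{1,2\ell\}$. The following argument is valid for any output dimension with $n\le r\le m$.

Choose an integer $M>\max\{1,\deg f\}$, a small $\epsilon>0$ and a small $\Lambda\in\mathbb R^{m\times n}$. Set

$$
Q(\xi)=(f(\xi),0_{m-r})+\epsilon\,(\xi_1^M,\dots,\xi_n^M,0_d)+\Lambda\xi.
$$

The leading terms force the complex fibers of $Q$ to be bounded algebraic sets, so the fibers are finite. By parametric transversality, the following hold for almost every $\Lambda$:

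- zero is a regular value of $Q(\xi)-Q(\xi')$ on $\{\xi\ne\xi'\}$;
- $DQ$ is transverse to each manifold of matrices of rank $n-l$, which has codimension $l(d+l)$.

Since $n\le4\ell+3\le2d+3<2(d+2)$, the rank of $DQ$ is at least $n-1$ everywhere. Thus $\Sigma$ is a submanifold of codimension $d+1$, closed in $\mathbb R^n$, with normal bundle $\nu\cong\operatorname{Hom}(L,C)$.

We claim that $\nu$ has a nowhere-zero section. If $n\le2d+1$, this holds because its rank exceeds $\dim\Sigma$. Otherwise $2d+2\le n\le4\ell+3$, which forces $d=2\ell\ge2$. Over $\Sigma$ we have $L\oplus L^\perp=\mathbb R^n$ and $C\oplus L^\perp\cong\mathbb R^m$. Hence $C\oplus\mathbb R^n\cong L\oplus\mathbb R^m$, and tensoring with $L$ gives

$$
\nu\oplus L^{\oplus n}\cong\mathbb R\oplus L^{\oplus m}.
$$

So $\nu$ is stably isomorphic to $L^{\oplus d}$, and Lemma 3 proves the claim.

Lemma 2 now provides an isotropic embedding $(P,Q)$ of $B_R$, which networks approximate by Lemma 1 ii). The first $r$ entries of $Q$ tend to $f$ in $C^k(B_R)$ as $\epsilon,\Lambda\to0$.

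**Necessity for $n\ge4$.** Suppose that $d<2\ell$. We construct $f$ and prove the stronger statement (4).

The map $\pi_{4\ell-1}(SO(n))\to\pi_{4\ell-1}(SO)$ is onto, since $n\ge4\ell$. By [19], the stable groups $\pi_{4\ell-1}(SO)$ and $\pi_{4\ell-1}(U)=\pi_{4\ell-1}(U(m))$ are infinite cyclic. Complexification is injective between them, because its composition with realification is multiplication by $2$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{4\ell}\subset\mathbb R^n$. We can then choose $\gamma:\mathbb S\to SO(n)$, independently of $m$, such that $\gamma\oplus I_d$ is nonzero in $\pi_{4\ell-1}(U(m))$.

Let $\mathcal V$ be the space of injective complex $m\times n$ matrices. It deformation retracts onto $U(m)/U(d)$, so there is an exact sequence

$$
\pi_{4\ell-1}(U(d))\to\pi_{4\ell-1}(U(m))\to\pi_{4\ell-1}(\mathcal V).\tag{8}
$$

The groups $\pi_l(U(d))$ are finite for $l>2d-1$ [20]. The second arrow in (8) is therefore injective, and $\begin{bmatrix}\gamma\\0\end{bmatrix}$ is not null-homotopic in $\mathcal V$.

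By the Smale–Hirsch theorem for open manifolds [13], every continuous map from an open subset of $\mathbb R^n$ to $GL_n(\mathbb R)$ is homotopic to a Jacobian. Apply this on a tubular neighborhood of $\mathbb S$, cut off, and approximate by a polynomial. We obtain a polynomial $f$ with $Df|_{\mathbb S}\simeq\gamma$ in $GL_n(\mathbb R)$.

Suppose that (4) has no solution for some network. Then $(1-t)D\varphi+tDf$ is invertible on $\mathbb S$ for all $t\in[0,1]$. This condition is open, so we may assume that $\varphi$ comes from an isotropic embedding $(P,Q)$ as in Lemma 1 i). On $\mathbb S$, we have the following homotopies in $\mathcal V$:

$$
DQ+iDP\ \simeq\ DQ\ \simeq\ \begin{bmatrix}D\varphi\\0\end{bmatrix}\ \simeq\ \begin{bmatrix}Df\\0\end{bmatrix}\ \simeq\ \begin{bmatrix}\gamma\\0\end{bmatrix}.\tag{9}
$$

The first is $DQ+itDP$, and the second scales the last $d$ rows to zero. Both stay in $\mathcal V$, by (5) and the invertibility of the top block $D\varphi$ of $DQ$.

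However, (5) also shows that $DQ+iDP$ maps the whole ball $B_1$ into $\mathcal V$. Its restriction to $\mathbb S$ is therefore null-homotopic, contradicting (9). This proves (4). If $c>0$ is the least singular value of $Df$ on $\mathbb S$, then (4) gives $\sup_{\mathbb S}\|D\varphi-Df\|\ge c$ for every network.

**Necessity for $n=3$.** Let $m=3$, and identify $S^3$ with $\mathbb R^3\cup\{\infty\}$. Since $\mathcal M_3$ is connected, Lemma 4 iii) gives a map $F_0:S^3\to\mathcal M_3$ of degree $\pm1$ that equals $I$ outside $B_{1/2}$.

The open relation $Df\in\mathcal M_3$ is ample. Indeed, once the derivative is fixed on a plane, the allowed values of the remaining derivative form $\mathbb R^3$, the complement of a line, or the empty set. Gromov's convex integration theorem states that open ample relations satisfy the relative, $C^0$-dense h-principle [13, Chapter 18]. It provides a smooth $f$ such that

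$$
f(\xi)=\xi\ \text{ outside }B_1,\qquad f(B_1)\subset B_2,\qquad Df\simeq F_0\ \text{ as maps }S^3\to\mathcal M_3.
$$

Suppose that networks approximate $f$ in $C^1(B_4)$. By Lemma 1 i), there is an isotropic embedding $(P,Q)$ with $\|Q-f\|_{C^1(B_4)}\le\varepsilon$, for $\varepsilon$ as small as we wish. Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $B_3$ and supported inside $B_4$. Put

$$
P'=\chi P,\qquad Q'=f+\chi(Q-f).
$$

For small $\varepsilon$, we have $\deg DQ'=\pm1$. Moreover, $DQ'$ is singular only in $B_1$, where $(P',Q')=(P,Q)$. Hence $(P',Q')$ is an immersion.

It is also injective. This is clear on $B_3$. If $\xi\notin B_3$ and $Q'(\xi)=Q'(\xi')$, then $\xi'\notin B_1$ and $\|\xi-\xi'\|\le2\varepsilon$. Since $DQ'$ is close to $I$ on the segment joining these points, $\xi=\xi'$.

Let $V_3(\mathbb R^6)=SO(6)/SO(3)$. For an immersion $\mathbb R^3\to\mathbb R^6$ that is standard outside a compact set and has transverse double points, the class of its derivative in $\pi_3(V_3(\mathbb R^6))=\mathbb Z_2$ is the parity of the number of double points [21], [22]. The class of $(DP',DQ')$ is therefore zero.

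By Lemma 4 ii), this class is also the image of the generator $\deg DQ'$ under

$$
\pi_3(U(3))\to\pi_3(SO(6))\to\pi_3(V_3(\mathbb R^6)).
$$

Both arrows are onto, because $\pi_3(SO(6)/U(3))=\pi_3(\mathbb{CP}^3)=0$ and $\pi_2(SO(3))=0$. The class is thus nonzero, a contradiction. ∎

### C. Proof of Corollary 1

Let $r>n$. Sufficiency was proved above. The bound $m\ge n+2\ell$ follows by applying Theorem 1 to the first $n$ outputs. If $m<r$, the image of $\varphi$ lies in a hyperplane. It then cannot approximate a map whose image contains $r+1$ affinely independent points.

Let $r<n$, and suppose that $m-r<2\ell$. Take $f$ and $\gamma$ as in the proof for $n\ge4$. Suppose that a network as in Lemma 1 i) is $C^1$-close on $\mathbb S$ to the first $r$ entries of $f$.

Let $A$ and $B$ be the derivatives at $\iota(\xi)$, with respect to $p$ and $q$, of the first $r$ entries of the $q$-component of $\Phi$. Since $\Phi$ is symplectic, $[A\ B]$ has rank $r$ and $AB^\top$ is symmetric. By (5), the $m\times r$ matrix $A^\top+iB^\top$ is injective for every $\xi$, and so is null-homotopic on $\mathbb S$.

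The first $n$ rows of $A^\top$ form $D\varphi^\top$. The homotopies (9) therefore deform $A^\top+iB^\top$, on $\mathbb S$, to the first $r$ columns of $\gamma^{-1}\oplus I_d$. This map is not null-homotopic, by (8) with $U(m-r)$ in place of $U(d)$. This is a contradiction. ∎

### D. Proof of Proposition 1

Part i) was established in Appendix B, where $f$, $\mathbb S$ and $c$ were defined. For ii), let $g=\varphi-f$, and take $\xi$ and a unit vector $v$ as in (4). Then $\|Dg(\xi)v\|\ge c$. For $0<t\le1$, Taylor's formula gives

$$
ct\le\|g(\xi+tv)-g(\xi)\|+\frac{t^2}2\sup_{B_2}\|D^2g\|\le2\varepsilon+\frac{t^2}2\sup_{B_2}\|D^2g\|.
$$

The choice $t=4\varepsilon/c$ yields the bound. ∎
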